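\documentclass[a4paper,11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.6cm]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}
\newcommand{\be}{\boldsymbol{e}}
\newcommand{\bp}{\mathbf{p}}
\newcommand{\bpi}{\boldsymbol{\pi}}
\newcommand{\bphi}{\boldsymbol{\phi}}
\newcommand{\bPhi}{\boldsymbol{\Phi}}
\newcommand{\bom}{\boldsymbol{\omega}}
\newcommand{\bsig}{\boldsymbol{\sigma}}
\newcommand{\bu}{\boldsymbol{u}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\ii}{\mathrm{i}}
\DeclareMathOperator{\adj}{adj}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}

\begin{document}
\title{\bf A Pollaczek--Spitzer formula for the batch-size-dependent service queue with Markovian arrivals in bounded groups: D-$BMAP/G_n^{(a,b)}/1$}
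\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\noindent{\bf Abstract:} Batch service queues with correlated input are usually solved through the roots of a characteristic equation or through a nonlinear matrix equation. Both problems grow with the server capacity $b$. In this paper, we solve the discrete-time queue with the $(a,b)$ rule and batch-size-dependent service without either of them. Customers arrive in groups of bounded size according to an irreducible $m$-phase Markovian process, the service times have finite means and are otherwise arbitrary, and the load is below one. We prove a matrix Pollaczek--Spitzer formula and derive from it the stationary joint distribution of queue content, server content and phase at departure, arbitrary, pre-arrival and outside observer's epochs. The formula consists of exponentials of explicit series and one further factor $U$. For single arrivals, $U$ is the identity if $m\le2$ or the input is phase-type renewal, and $U$ is given by Riemann theta functions for almost every input with $m\ge3$. For every non-degenerate input, $U=I+O(b^{-1/2})$, and a linear system of order $mN$ gives $U$ with an error that decays faster than geometrically in $N$, uniformly in $b$, the service times and the load. For single arrivals, the remaining boundary system has $m\kappa$ unknowns in place of $mb$, where $\kappa$ is the dimension of the span of the service time distributions.

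\medskip
\noindent{\bf Keywords:} Batch-size dependent, Discrete-time, General bulk service, Markovian arrival process, Spitzer's identity, Wiener--Hopf factorization.

\section{Introduction}
Servers that handle customers in batches occur in packet transmission, transport and group screening. Under the general bulk service rule, the server waits for at least $a$ customers and takes at most $b$. The service time often depends on how many were taken. In slotted systems the input is also correlated, and it is then commonly described by a discrete-time Markovian arrival process (D-MAP) or by its group arrival version (D-BMAP).

Claeys et al.\ \cite{claeys} derived the vector generating function (VGF) of queue and server content for such a model. Gupta et al.\ \cite{gupta} extracted the joint distribution itself for the D-$MAP/G_n^{(a,b)}/1$ queue with $m$ phases. Their Theorem 1 expresses the distribution at an arbitrary epoch through the one at departures. They find the latter from the $mb$ roots of a characteristic equation in the closed unit disk, a linear system of order $mb$, and partial fractions over the remaining roots. They assume that the matrix generating function of the arrivals has simple eigenvalues and that the service times are of phase type or bounded. They also take the roots to be distinct, noting that repeated roots require a modification. Pradhan and Gupta \cite{pradhan} treated the continuous-time model with group arrivals in the same way. Verma and Pradhan \cite{verma} survey later variants.

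Gail et al.\ \cite{ght96} developed the spectral method for general chains of $M/G/1$ type. Matrix-analytic methods also cover general service times, see Neuts \cite{neuts}, Gail et al.\ \cite{ght97} and Bini et al.\ \cite{blm}. In these approaches the solution is still implicit: it is determined by $mb$ roots, or by a nonlinear equation for $b$ matrices of order $m$. For uncorrelated input there are explicit solutions, which go back to Pollaczek and to Spitzer's identity \cite{spitzer}; see Janssen and van Leeuwaarden \cite{jvl}. Oblakova et al.\ \cite{obl19,obl21} replaced the roots by contour integrals for a class of generating functions that includes the classical bulk service queue. For Markov-modulated random walks the Wiener--Hopf factorization is well known \cite[Ch.~XI]{asmussen}. Spitzer's formula does not carry over, however, because the positive and negative parts of a matrix logarithm need not commute. Klusik and Palmowski \cite{kp} obtained a formula of this type under a commutativity assumption.

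In this paper, we give a Pollaczek--Spitzer formula for the queue of \cite{gupta}, extended to arrival groups of size at most $d$. We assume an irreducible phase process, finite mean service times and a load below one. We make no assumption on eigenvalues, roots or rationality. The main step is to split the logarithm into three \emph{commuting} parts whose coefficients are explicit nonnegative series. Two parts are exponentiated as in the scalar case. The third has at most $(m-1)(md-2)/2$ terms, whatever $b$ and the service times are, and it contributes a factor $U$ (Theorem \ref{thm:spitzer}). The joint distributions at all epochs follow (Theorems \ref{thm:dep} and \ref{thm:arb}), and Theorem 1 of \cite{gupta} is recovered with explicit departure probabilities. For $d=1$ we show that $U=I$ for two-phase and phase-type renewal input, and we write $U$ in theta functions for almost every D-MAP with $m\ge3$ (Theorem \ref{thm:theta}). For all $d$, under a mild non-degeneracy condition, $U$ can be found to a given accuracy from a linear system whose order does not depend on $b$, the service times or the load (Theorem \ref{thm:trunc}).

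A boundary system remains. For $d=1$ its order is $m\kappa$, where $\kappa$ is the number of linearly independent service time distributions. This order is $m$ when the service does not depend on the batch size. It is $m(b-a+1)$ when all the distributions are linearly independent, and the gain then lies mainly in the removal of the roots.

Several of our tools come from other fields. The factorization of functions of a polynomial matrix on its spectral curve goes back to Chebotarev, Khrapkov and Moiseev, see \cite{moiseev,shanin}. The use of Krichever's Baker--Akhiezer functions \cite{krichever} to factorize matrix exponentials is due to Reyman and Semenov-Tian-Shansky \cite{rs}; see also C\^amara et al.\ \cite{camara}. Our stability argument for truncated systems is that of Baxter \cite{baxter}. What we add is the explicit series solution of the queue, its validity under first moments alone, and the bounds that are uniform in the parameters of the server.

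Section \ref{sec2} describes the model. Section \ref{sec3} proves the matrix formula and treats departure epochs, and Section \ref{sec4} treats the other epochs. Section \ref{sec5} evaluates $U$. Special cases, performance measures and examples are given in Sections \ref{sec6}--\ref{sec8}, and Section \ref{sec9} concludes.

\section{Model description, assumptions and notations}\label{sec2}
\begin{itemize}
\item \textbf{Arrival process:} Let $D_0,\dots,D_d$ be nonnegative $m\times m$ matrices. The entry $(D_n)_{ij}$ is the probability that a slot starting in phase $i$ brings $n$ customers and ends in phase $j$. Put $D(x)=\sum_nD_nx^n$, with $D_n=0$ for $n>d$. The matrix $D(1)$ is stochastic and irreducible, with stationary vector $\overline{\bpi}$. The arrival rate is $\lambda=\overline{\bpi}D'(1)\be>0$, where $\be$ is a column of ones. The D-MAP of \cite{gupta} is the case $d=1$, with $D_0=\mathbf C$ and $D_1=\mathbf D$.
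\item \textbf{Service rule:} A free server waits until the queue holds $y\ge a$ customers and then takes $\min(y,b)$ of them. Here $1\le a\le b$.
\item \textbf{Service process:} A batch of size $r$ needs $t\ge1$ slots with probability $s_r(t)$, independently of the past and of the arrivals. This distribution has generating function $S_r^*(w)$ and mean $S_r<\infty$. The arrivals during such a service have the matrix generating function $A_r(x)=S_r^*(D(x))$.
\item \textbf{Order of events:} As in \cite{gupta}, we use the late arrival system with delayed access. In each slot the arrivals come first, then a possible departure, and then a possible start of service. The state is observed just before the arrivals.
\item \textbf{Stability:} We assume $\rho=\lambda S_b/b<1$.
\end{itemize}
These assumptions are in force in all the statements below.

For a Laurent series $X(x)$, let $X[n]$ be the coefficient of $x^n$. We write $[X]_{>0}$, $[X]_{\le0}$, and so on, for the parts with the indicated powers. Let $\cW$ be the Banach algebra of $m\times m$ series with
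\[
\|X\|=\max_i\sum_{j,n}|X[n]_{ij}|<\infty .
\]
Its closed subalgebras $\cW_+$ and $\cW_-$ consist of the series without negative powers and without positive powers, respectively. Their intersection consists of the constants. We use the same notation for row vectors, scalars and constant matrices. The letter $K$ denotes a finite constant that may change from line to line.

\section{Analysis of the model}\label{sec3}
While the server takes full batches, the queue content and the phase at departures move as a Markov random walk $(W_k,J_k)$. We take $W_0=0$. The steps of this walk have the generating function
\[
F(x)=x^{-b}A_b(x),\qquad \|F\|=1 .
\]
For $y\ge0$ let $\tau_y=\min\{k\ge1:y+W_k\le0\}$. With $E_i$ denoting expectation given $J_0=i$, define
\begin{gather*}
H(x)_{ij}=\sum_{k\ge0}E_i\big[x^{W_k};\,k<\tau_0,\ J_k=j\big],\qquad
G(x)_{ij}=E_i\big[x^{W_{\tau_0}};\,J_{\tau_0}=j\big],\\
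\Gamma(x)=\sum_{k\ge0}G(x)^k .
\end{gather*}
Thus $\Gamma$ generates the renewal measure of the weak descending ladder heights. We first determine $H$ and $\Gamma$, and then express the queue through them.

\begin{lemma}\label{lem:drift}
We have $E_i\tau_y\le K(1+y)$ for all $i$ and $y\ge0$. In particular, $H\in\cW_+$.
\end{lemma}
\begin{proof}
By irreducibility there is a vector $v$ with $(I-D(1))v=D'(1)\be-\lambda\be$. The number of arrivals in $t$ slots, minus $\lambda t$, plus the value of $v$ at the current phase, is then a martingale in $t$. Since the service times are independent of the arrivals, $W_k+v(J_k)+kb(1-\rho)$ is a martingale in $k$. The steps are at least $-b$, so $W_{k\wedge\tau_y}\ge-y-b$. Optional stopping gives
\[
b(1-\rho)E_i(k\wedge\tau_y)\le y+b+2\max_j|v(j)| .
\]
Now let $k\to\infty$, and note that $\|H\|=\max_iE_i\tau_0$.
\end{proof}

\subsection{The scalar series}
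Define numbers $h(t,n)$ and matrix polynomials $B_j$ by
\begin{equation}\label{eq:h}
\frac1{\det(I-wD(x))}=\sum_{t,n\ge0}h(t,n)w^tx^n,\qquad
\adj(I-wD(x))=\sum_{j=0}^{m-1}w^jB_j(x).
\end{equation}
They depend on the arrival process only. Put $h(t,n)=0$ if an argument is negative, and $h_t(x)=\sum_nh(t,n)x^n$. The first series in \eqref{eq:h} equals $\exp\sum_{k\ge1}w^k\tr(D(x)^k)/k$. Hence $h(t,n)\ge0$, and $h(t,n)=0$ for $n>dt$.

Write $\det(I-wD(x))=\sum_lc_l(x)w^l$. Comparing powers of $w$ in Cramer's formula for $(I-wD(x))^{-1}$, we get
\begin{equation}\label{eq:B}
B_j(x)=\sum_{l=0}^jc_l(x)D(x)^{j-l},\qquad
D(x)^t=\sum_{j=0}^{m-1}h_{t-j}(x)B_j(x).
\end{equation}
In particular, the series $x^nB_j(x)$ commute with one another. Let
\[
d_j=\max(1,\deg B_j),\qquad g=\sum_{j=0}^{m-1}(d_j-1).
\]
We have $\deg B_j\le jd$. If $d=1$ and $D_1$ has rank $k$, then every minor of $I-wD_0-wxD_1$ has degree at most $k$ in $x$, so $\deg B_j\le\min(j,k)$. Summing over $j$ gives
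\begin{equation}\label{eq:g}
g\le\tfrac12(m-1)(md-2),\qquad\text{and}\qquad g\le\tfrac12(k-1)(2m-k-2)\quad\text{if }d=1 .
\end{equation}

Let $s_b^{*k}$ be the $k$-fold convolution of $s_b$. The series that replace those of Spitzer are
\begin{equation}\label{eq:ell}
\ell_j(n)=\sum_{k=1}^\infty\frac1k\sum_{t}s_b^{*k}(t)\,h(t-j,\,n+kb),\qquad 0\le j\le m-1,\quad n\in\mathbb Z .
\end{equation}

\begin{lemma}\label{lem:conv}
We have $\sup_th_t(1)<\infty$, and $\sum_{n\ge-y}\ell_j(n)\le K(1+y)$ for all $j$ and $y\ge0$.
\end{lemma}
\begin{proof}
For $x>0$ let $\gamma(x)$ be the Perron root of the irreducible matrix $D(x)$. All eigenvalues of modulus $\gamma(x)$ are simple. So $1/\det(I-wD(x))$ has only simple poles on its circle of convergence, and $h_t(x)=O(\gamma(x)^t)$ for fixed $x$. As $\gamma(1)=1$, the first claim follows.

Choose $\lambda'>\lambda$ and $S'>S_b$ with $\epsilon=b-\lambda'S'>0$. Since $\gamma'(1)=\lambda$, we can fix $x>1$ with $1\le\gamma(x)\le x^{\lambda'}$. Then
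\[
\sum_{n\ge-y}h(t-j,n+kb)\le K\min\{1,\ x^{\,y-kb+\lambda't}\}.
\]
Insert this bound in \eqref{eq:ell}. The terms with $k\le2y/\epsilon$ contribute at most $Ky$. Those with $k>2y/\epsilon$ and $t\le kS'$ contribute at most $K\sum_kx^{-\epsilon k/2}$. The others contribute at most $K\sum_kk^{-1}\sum_{t>kS'}s_b^{*k}(t)$. This last sum is finite by Spitzer's criterion \cite{spitzer}: a random walk $Z_k$ with independent, identically distributed steps of finite negative mean satisfies $\sum_kk^{-1}\Pr(Z_k>0)<\infty$.
\end{proof}

We now divide the terms $\ell_j(n)x^nB_j(x)$ into three groups:
\begin{equation}\label{eq:L}
\begin{gathered}
L_+(x)=\sum_j\sum_{n\ge0}\ell_j(n)x^nB_j(x),\qquad
L_-(x)=\sum_j\sum_{n\le-d_j}\ell_j(n)x^nB_j(x),\\
L_0(x)=\sum_j\sum_{-d_j<n<0}\ell_j(n)x^nB_j(x).
\end{gathered}
\end{equation}
By Lemma \ref{lem:conv}, $L_+\in\cW_+$. The series $L_-$ has no positive powers and converges for $|x|>1$. The Laurent polynomial $L_0$ is a sum of $g$ terms. Put $\Lambda=e^{L_+(0)}$.

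\subsection{A matrix Pollaczek--Spitzer formula}
\begin{theorem}\label{thm:spitzer}
\begin{enumerate}
\item[(i)] There is exactly one $U\in\cW_+$ such that
\begin{equation}\label{eq:U}
U(0)=I\qquad\text{and}\qquad V:=Ue^{-L_0}\in\cW_- .
\end{equation}
It is entire, $\det U=\exp([\tr L_0]_{>0})$, $U^{-1}\in\cW_+$ and $V^{-1}\in\cW_-$. Every row vector $\bu\in\cW_+$ with $\bu e^{-L_0}\in\cW_-$ equals $\bu(0)U$. If $g=0$, then $U=V=I$.
\item[(ii)] We have
\begin{align}
H(x)&=\Lambda^{-1}U(x)\,e^{L_+(x)}, && |x|\le1,\label{eq:H}\\
\Gamma(x)=(I-G(x))^{-1}&=e^{L_-(x)}\,V(x)^{-1}\Lambda, && |x|>1.\label{eq:Gamma}
\end{align}
\end{enumerate}
\end{theorem}
\begin{proof}
Let $0<q<1$. Insert the factor $q^k$ in the $k$th term of \eqref{eq:ell}, and denote the resulting objects by $L_{\pm,q}$, $L_{0,q}$ and $\Lambda_q$. Since $h_t(1)$ is bounded, all these series converge absolutely in $\cW$, and $L_{\pm,q}\in\cW_\pm$. From $F^k=x^{-kb}\sum_ts_b^{*k}(t)D(x)^t$ and \eqref{eq:B} we obtain
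\[
\sum_{k\ge1}\frac{q^kF^k}{k}=L_{+,q}+L_{0,q}+L_{-,q}.
\]
The three terms commute, and therefore
\begin{equation}\label{eq:three}
I-qF=e^{-L_{+,q}}\,e^{-L_{0,q}}\,e^{-L_{-,q}} .
\end{equation}

The terms of the series that defines $H$ are $H^{(0)}=I$ and $H^{(k+1)}=[H^{(k)}F]_{>0}$. Put $H_q=\sum_kq^kH^{(k)}$ and $G_q=\sum_kq^{k+1}[H^{(k)}F]_{\le0}$. A telescoping sum gives
\begin{equation}\label{eq:WH}
H_q(I-qF)=I-G_q .
\end{equation}
Now set
\[
U_q=\Lambda_qH_qe^{-L_{+,q}}\in\cW_+,\qquad V_q=\Lambda_q(I-G_q)e^{L_{-,q}}\in\cW_- .
\]
Then $U_q(0)=I$, and $U_qe^{-L_{0,q}}=V_q$ by \eqref{eq:three} and \eqref{eq:WH}.

Let $q\uparrow1$. By Lemmas \ref{lem:drift} and \ref{lem:conv}, the series $H_q$, $G_q$, $L_{+,q}$, $L_{0,q}$ tend in $\cW$ to $H$, $G$, $L_+$, $L_0$. Hence $U_q$ tends to $U:=\Lambda He^{-L_+}$, and $V_q$ tends to $V=Ue^{-L_0}$. As $\cW_-$ is closed, \eqref{eq:U} and \eqref{eq:H} hold. The series $U=Ve^{L_0}$ converges absolutely for every $|x|\ge1$, so $U$ is entire.

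Taking determinants in \eqref{eq:U} gives
\[
\det U\cdot\exp(-[\tr L_0]_{>0})=\det V\cdot\exp([\tr L_0]_{\le0}).
\]
The left side is in $\cW_+$ and the right side is in $\cW_-$. Both are thus constant, and putting $x=0$ on the left shows that the constant is $1$. Cramer's rule now gives $U^{-1}\in\cW_+$ and $V^{-1}\in\cW_-$. For $\bu$ as in (i), the series $\bu U^{-1}=(\bu e^{-L_0})V^{-1}$ lies in $\cW_+\cap\cW_-$, so it equals $\bu(0)$. This also proves that $U$ is unique. If $g=0$, then $L_0=0$, and $U=I$ satisfies \eqref{eq:U}.

Finally, let $|x|>1$. Since $\|G_q\|\le q$, we have
\[
\sum_{k\ge0}G_q(x)^k=(I-G_q(x))^{-1}=e^{L_{-,q}(x)}V_q(x)^{-1}\Lambda_q .
\]
By Lemma \ref{lem:conv} and the invertibility of $V(x)$, the last expression tends to the right side of \eqref{eq:Gamma}. Monotone convergence proves \eqref{eq:Gamma} for real $x>1$, and shows that $\Gamma(x)$ is finite there. Dominated convergence extends the formula to $|x|>1$.
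\end{proof}

\begin{remark}
By \eqref{eq:U}, the factors $U$ and $V$ depend on $b$ and $s_b$ only through the $g$ numbers $\ell_j(n)$ with $-d_j<n<0$.
\end{remark}

\subsection{Joint distribution at departure epoch}
Let $X_k$ be the queue content just after the $k$th departure, before a new batch is taken. Together with the phase it forms a Markov chain, which we call the departure chain. We do not assume that this chain is irreducible.

Let $R(x)=(I-D(x))^{-1}$ for $|x|<1$. Its coefficients satisfy
\[
R[0]=(I-D_0)^{-1},\qquad R[n]=\sum_{i=1}^nR[n-i]D_i\,(I-D_0)^{-1}.
\]
The matrix $R[n]$ gives, by phase, the expected number of observation epochs at which exactly $n$ customers have arrived. Put $\bar b=\max(b,a+d-1)$. If a departure leaves $n\le b$ customers, then the next batch is taken from a queue of some size $y\in\{a,\dots,\bar b\}$. The probabilities of this size and of the phase at that moment form the matrices
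\[
E(n,y)=\sum_{i=n}^{a-1}R[i-n]D_{y-i}\quad(n<a),\qquad E(n,y)=\delta_{ny}I\quad(a\le n\le b).
\]
Given $y$, the queue content at the next departure has the matrix generating function
\[
Q_y(x)=x^{(y-b)^+}A_{\min(y,b)}(x).
\]
With $H$ and $\Gamma$ from Theorem \ref{thm:spitzer}, define
\begin{equation}\label{eq:Phi}
Y_y=\big[x^{-b}Q_y\Gamma\big]_{>0}\,H,\qquad \Phi_y=Q_y+Y_yA_b .
\end{equation}

\begin{lemma}\label{lem:cycle}
Start when a batch is taken from a queue of size $y$. Then $\Phi_y[n]$ gives, by phase, the expected number of departures that leave $n$ customers, up to and including the first departure that leaves at most $b$. Moreover, $\Phi_y\in\cW_+$ and $[x^{-b}\Phi_y]_{>0}=Y_y$.
\end{lemma}
\begin{proof}
At the first departure, $X_k-b$ has the generating function $x^{-b}Q_y$. From a value $n\ge1$ it moves as $n+W_k$ until time $\tau_n$. Split a path $W_0,\dots,W_k$ at the last time at which it attains its minimum. The first part ends at time $0$ or at a weak descending ladder epoch. The second part stays strictly above its starting level. We have $k<\tau_n$ exactly when the first part ends above $-n$. So the expected visits before $\tau_n$ have the generating function $[x^n\Gamma]_{>0}H$. This expression vanishes for $n\le0$.

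Averaging over $n$ shows that $Y_y$ counts the departures with $X_k-b>0$. It has finite norm by Lemma \ref{lem:drift}, because $Q_y$ has a finite first moment. Every counted departure other than the first follows a departure with $X_k>b$, after the service of a full batch. This gives the stated meaning of $\Phi_y$, and the last identity follows from it.
\end{proof}

Among the functions $f_y(x,w)=x^{(y-b)^+}S^*_{\min(y,b)}(w)$, $a\le y\le\bar b$, choose a basis $\{f_c:c\in\mathcal C\}$ of their linear span. Its size is
\begin{equation}\label{eq:kappa}
\kappa=\dim\operatorname{span}\{S_a^*,\dots,S_b^*\}+(a+d-1-b)^+ .
\end{equation}
The second term is at most $d-1$. Write $f_y=\sum_c\alpha_{yc}f_c$. Define a matrix $P$ of order $m\kappa$ by its blocks
\begin{equation}\label{eq:P}
P_{cc'}=\sum_{n=0}^b\Phi_c[n]\,E_{c'}(n),\qquad\text{where}\quad E_c(n)=\sum_{y=a}^{\bar b}\alpha_{yc}E(n,y).
\end{equation}

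For a stationary distribution $\{\bphi^+(n)\}$ of the departure chain, put $\bPhi^+(x)=\sum_n\bphi^+(n)x^n$. Let $\bpi^+(n,r)$ be the part of $\bphi^+(n)$ that belongs to departing batches of size $r$. Further, put
\begin{equation}\label{eq:sigma}
\begin{aligned}
\bsig_r(x)&=\sum_{n=0}^b\bphi^+(n)E(n,r),\qquad a\le r<b,\\
\bsig_b(x)&=\sum_{n=0}^b\sum_{y=b}^{\bar b}\bphi^+(n)E(n,y)x^{y-b}+\sum_{n>b}\bphi^+(n)x^{n-b}.
\end{aligned}
\end{equation}
Thus $\bsig_r(x)$ is the VGF of the queue left behind at a start of service, on the event that the batch has size $r$.

\begin{theorem}\label{thm:dep}
The departure chain has a stationary distribution. The formula
\begin{equation}\label{eq:main}
\bPhi^+(x)=\sum_{c\in\mathcal C}\bom_c\Big(Q_c(x)+\big[x^{-b}Q_c\,e^{L_-}V^{-1}\big]_{>0}\,U(x)\,e^{L_+(x)}A_b(x)\Big)
\end{equation}
defines a linear bijection from the real solutions $\bom=(\bom_c)_{c\in\mathcal C}$ of $\bom=\bom P$ onto the span of the VGFs of the stationary distributions. In particular, if the stationary distribution is unique, it is given by the unique solution of $\bom=\bom P$ and $\bPhi^+(1)\be=1$. For every stationary distribution,
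\begin{equation}\label{eq:depjoint}
\sum_{n\ge0}\bpi^+(n,r)x^n=\bsig_r(x)A_r(x),\qquad a\le r\le b .
\end{equation}
\end{theorem}
\begin{proof}
By Theorem \ref{thm:spitzer}, the right side of \eqref{eq:main} is $\sum_c\bom_c\Phi_c$, since the constant factors $\Lambda$ and $\Lambda^{-1}$ cancel. By linearity, $Q_y=\sum_c\alpha_{yc}Q_c$ and $\Phi_y=\sum_c\alpha_{yc}\Phi_c$. For a row vector $\bPhi\in\cW_+$ put $\bom_c(\bPhi)=\sum_{n\le b}\bPhi[n]E_c(n)$. The balance equations of the departure chain then read
\begin{equation}\label{eq:balance}
\bPhi=\sum_c\bom_c(\bPhi)Q_c+[x^{-b}\bPhi]_{>0}A_b .
\end{equation}

Let $\bom=\bom P$ and $\bPhi=\sum_c\bom_c\Phi_c$. Then $\bom(\bPhi)=\bom P=\bom$, so the map is injective. Lemma \ref{lem:cycle} and \eqref{eq:Phi} show that $\bPhi$ satisfies \eqref{eq:balance}. The positive and negative parts of a summable invariant vector of a stochastic matrix are themselves invariant. Hence $\bPhi$ lies in the stated span.

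By Lemmas \ref{lem:drift} and \ref{lem:cycle}, the finite set $\{X_k\le b\}$ is reached from every state, and its return times have finite means. So a stationary distribution exists. Given any stationary distribution, decompose it according to the last previous visit to this set. Lemma \ref{lem:cycle} yields
\[
\bPhi^+=\sum_{n\le b}\sum_y\bphi^+(n)E(n,y)\Phi_y=\sum_c\bom_c(\bPhi^+)\Phi_c .
\]
Applying $\bom(\cdot)$ to both sides gives $\bom(\bPhi^+)=\bom(\bPhi^+)P$. Thus the map is onto. Formula \eqref{eq:depjoint} follows from the meaning of $\bsig_r$.
\end{proof}

\section{Joint queue and server content distributions at various epochs}\label{sec4}
\subsection{Distribution at arbitrary epoch}
Let $\bp(n,0)$ be the stationary probability vector, indexed by phase, of an idle server and $n<a$ waiting customers. Let $\bpi(n,r,u)$ be that of $n$ waiting customers, $r$ customers in service and $u\ge1$ remaining slots of service. Put $\bpi(n,r)=\sum_u\bpi(n,r,u)$.

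\begin{theorem}\label{thm:arb}
The stationary distributions of the queue correspond one-to-one to the stationary distributions found in Theorem \ref{thm:dep}. They are given by
\begin{align}
\bp(n,0)&=\Omega^{-1}\sum_{j=0}^n\bphi^+(j)R[n-j],&&0\le n<a,\label{eq:idle}\\
\sum_{n\ge0}\bpi(n,r,u)x^n&=\Omega^{-1}\bsig_r(x)\sum_{t\ge0}s_r(t+u)D(x)^t,&&a\le r\le b,\ u\ge1,\label{eq:busy}
\end{align}
where $\Omega=\sum_{n<a}\sum_{j\le n}\bphi^+(j)R[n-j]\be+\sum_rS_r\bsig_r(1)\be$. Moreover,
\begin{equation}\label{eq:rec}
\bpi(n,r)=\Big(\sum_{i=1}^n\bpi(n-i,r)D_i+\Omega^{-1}\big(\bsig_r[n]-\bpi^+(n,r)\big)\Big)(I-D_0)^{-1}.
\end{equation}
\end{theorem}
\begin{proof}
From every state a departure occurs almost surely, and the mean time between two departures is bounded. The cycle formula for Markov chains therefore gives the correspondence. It says that the probability of a state is the expected number of visits to it between two departures, starting from $\bphi^+$, divided by the mean length of this period.

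A departure that leaves $j\le n<a$ customers is followed on average by $R[n-j]$ visits to the idle states with $n$ customers. A batch of size $r$ is observed with $t$ elapsed and $u$ remaining slots exactly when its service time is $t+u$. The arrivals during the elapsed slots have the generating function $D(x)^t$. This proves \eqref{eq:idle} and \eqref{eq:busy}, and summation over all states gives $\Omega$.

Finally, sum \eqref{eq:busy} over $u$ and multiply by $I-D(x)$ on the right. Since
\[
\sum_{t\ge0}\sum_{u\ge1}s_r(t+u)D(x)^t\,(I-D(x))=I-A_r(x),
\]
comparing coefficients and using \eqref{eq:depjoint} gives \eqref{eq:rec}.
\end{proof}

\begin{remark}
Let $d=1$ and $\overline D=(I-D_0)^{-1}D_1$. Then $R[n]=\overline D^{\,n}(I-D_0)^{-1}$, and $E(n,a)=\overline D^{\,a-n}$ for $n\le a$. In this case \eqref{eq:idle} and \eqref{eq:rec} are the relations of \cite[Theorem 1]{gupta}. The departure probabilities that enter them are now supplied by \eqref{eq:main}.
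\end{remark}

\subsection{Distributions at pre-arrival and outside observer's epochs}
Put $D_*=D(1)-D_0$. Conditioning on the arrival of a group in the current slot gives the pre-arrival vectors, with the phase recorded after the arrival:
\[
\bp^-(n,0)=\frac{\bp(n,0)D_*}{\overline{\bpi}D_*\be},\qquad
\bpi^-(n,r)=\frac{\bpi(n,r)D_*}{\overline{\bpi}D_*\be}.
\]
No event takes place between an outside observer's epoch and the next observation epoch. The outside observer therefore sees the distribution of Theorem \ref{thm:arb}.

\section{Computing process}\label{sec5}
It remains to evaluate $U$ when $g\ge1$. We first give a closed form for almost every D-MAP. We then give a finite approximation that also covers group arrivals.

\subsection{Evaluation of $U$ by theta functions}
In this subsection $d=1$ and $m\ge3$, and we assume the following.
\begin{itemize}
\item[(S)] The matrix $D_0$ has distinct eigenvalues $z_1,\dots,z_m$, and the projective plane curve $\mathcal X$ with equation $\det(zI-x_0D_0-xD_1)=0$ is nonsingular.
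\end{itemize}

\begin{remark}
Condition (S) holds for Lebesgue-almost every D-MAP. It is Zariski-open, so it suffices to find one complex pair that satisfies it and has $(D_0+D_1)\be=\be$. Every nonsingular plane curve is the zero set of the determinant of a matrix of linear forms \cite[Section 3]{beauville}. In general coordinates, after normalizing the coefficient of $z$ to $I$, this gives a pair satisfying (S). We can add a scalar matrix to $D_0$ so that $D_0+D_1$ has the eigenvalue $1$, and then conjugate the pair so that the eigenvector is $\be$. Both operations preserve (S).
\end{remark}

The curve $\mathcal X$ is a compact Riemann surface of genus $g_0=(m-1)(m-2)/2$. Setting $x_0=1$, we regard $x$ and $z$ as meromorphic functions on it. The function $x$ has degree $m$, and the points above $x=0$ are $o_i=(0,z_i)$.

We use the spectral correspondence \cite[Proposition 3.6]{bnr} in the following form. There is a line bundle $\mathcal L$ on $\mathcal X$, of degree $g_0+m-1$, whose direct image under $x$ is trivial of rank $m$. Thus, for each open set $O$ of the Riemann sphere, holomorphic row vectors on $O$ are identified with holomorphic sections of $\mathcal L$ over $x^{-1}(O)$. For $O\subset\mathbb C$, right multiplication by $D(x)$ corresponds to multiplication by $z$. Concretely, $\mathcal L$ is dual to the bundle of right eigenvectors of $D(x)$.

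Let $\bu_i$ be a left eigenvector of $D_0$ for $z_i$, and let $\eta_i$ be the section that corresponds to the constant vector $\bu_i$. It vanishes at $o_j$ for $j\ne i$, and it does not vanish at $o_i$. Its divisor is therefore $\sum_{j\ne i}o_j+\Delta_i$, where $\Delta_i$ is effective of degree $g_0$ and does not contain $o_i$.

Fix a canonical homology basis of $\mathfrak a$-cycles and $\mathfrak b$-cycles. Let $T$ be the period matrix, $\cA$ the Abel map, and
\[
\theta(\zeta)=\sum_{n\in\mathbb Z^{g_0}}\exp(\pi\ii\,n\cdot Tn+2\pi\ii\,n\cdot\zeta).
\]
We recall the theorems of Jacobi and Riemann \cite[Chs.~III and VI]{fk}. There is a vector $\mathcal K$ such that every $\xi\in\mathbb C^{g_0}$ equals $\cA(\Delta)+\mathcal K$ modulo $\mathbb Z^{g_0}+T\mathbb Z^{g_0}$, for some effective divisor $\Delta$ of degree $g_0$. The function $p\mapsto\theta(\cA(p)-\xi)$ vanishes identically if the linear system $|\Delta|$ has positive dimension. Otherwise its zero divisor is $\Delta$. Put $\xi_i=\cA(\Delta_i)+\mathcal K$. All these data depend on the arrival process only.

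The server enters through the function
\[
\mu=\sum_j\sum_{-d_j<n<0}\ell_j(n)\,x^n\sum_{l=0}^jc_l(x)z^{j-l},
\]
which is $L_0$ with $D(x)$ replaced by $z$. Let $\varpi$ be the differential of the second kind that has zero $\mathfrak a$-periods, has poles only above $x=\infty$, and is such that $\varpi-d\mu$ is holomorphic there. Let $2\pi\ii\,v$ be its vector of $\mathfrak b$-periods. Both $\varpi$ and $v$ are linear in the numbers $\ell_j(n)$.

\begin{theorem}\label{thm:theta}
Let $d=1$ and $m\ge3$, and assume (S). Then $\theta(\cA(o_i)-\xi_i)$ and $\theta(\cA(o_i)-\xi_i+v)$ are nonzero. Put
\[
\psi_i(p)=\exp\Big(\int_{o_i}^p\varpi\Big)\,
\frac{\theta(\cA(p)-\xi_i+v)\ \theta(\cA(o_i)-\xi_i)}{\theta(\cA(p)-\xi_i)\ \theta(\cA(o_i)-\xi_i+v)},
\]
where the same path is used for the integral and for $\cA(p)-\cA(o_i)$. For all but finitely many $x\in\mathbb C$,
\begin{equation}\label{eq:theta}
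\bu_iU(x)=\sum_z\psi_i(x,z)\,\bu_i\Pi(x,z),\qquad1\le i\le m .
\end{equation}
Here $z$ runs over the eigenvalues of $D(x)$, and $\Pi(x,z)$ is the spectral projection.
\end{theorem}
\begin{proof}
Let $\mathcal B(\mu)$ be the space of functions $f$ with the following two properties:
\begin{itemize}
\item away from $x=\infty$, $f$ is meromorphic with divisor at least $-\Delta_i$;
\item near the points above $x=\infty$, $fe^{-\mu}$ is meromorphic with divisor at least $-\Delta_i$.
\end{itemize}
Multiplication by $e^{-\mu}$ corresponds to right multiplication by $e^{-L_0}$. Hence $f\mapsto f\eta_i$ identifies $\mathcal B(\mu)$ with the entire row vectors $\bu$ such that $\bu(0)\in\mathbb C\bu_i$ and $\bu e^{-L_0}$ is holomorphic at infinity. Under this identification $\bu(0)=f(o_i)\bu_i$. By Theorem \ref{thm:spitzer}(i), these vectors are the multiples of $\bu_iU$. Therefore
\begin{equation}\label{eq:one}
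\dim\mathcal B(\mu)=1,\quad\text{and no nonzero element of $\mathcal B(\mu)$ vanishes at $o_i$.}
\end{equation}
The same argument with Liouville's theorem gives $\dim\mathcal B(0)=1$, so $|\Delta_i|$ has dimension zero. Thus $\theta(\cA(p)-\xi_i)$ has the zero divisor $\Delta_i$, and it is nonzero at $o_i$.

Suppose that $\theta(\cA(p)-\xi_i+v)$ vanishes identically. Then $\xi_i-v\equiv\cA(\Delta)+\mathcal K$ with $\dim|\Delta|\ge1$, and we may choose $\Delta$ to contain $o_i$. Let $\varpi'$ be the differential of the third kind with zero $\mathfrak a$-periods and residue divisor $\Delta-\Delta_i$. By the reciprocity law, the $\mathfrak b$-periods of $(\varpi+\varpi')/2\pi\ii$ are congruent to $v+\cA(\Delta)-\cA(\Delta_i)\equiv0$. So there is a holomorphic differential $\varpi''$ for which all periods of $\varpi+\varpi'-\varpi''$ lie in $2\pi\ii\,\mathbb Z$. Then $\exp\int(\varpi+\varpi'-\varpi'')$ is a nonzero element of $\mathcal B(\mu)$ that vanishes at $o_i$. This contradicts \eqref{eq:one}.

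It follows that
\[
f(p)=\exp\Big(\int_{o_i}^p\varpi\Big)\frac{\theta(\cA(p)-\xi_i+v)}{\theta(\cA(p)-\xi_i)}
\]
is not identically zero. It is unchanged along the $\mathfrak a$-cycles. Along the $l$th $\mathfrak b$-cycle its two factors are multiplied by $e^{2\pi\ii v_l}$ and $e^{-2\pi\ii v_l}$. So $f$ is single-valued and belongs to $\mathcal B(\mu)$. By \eqref{eq:one}, $f(o_i)\ne0$, and $\psi_i=f/f(o_i)$ corresponds to $\bu_iU$. Evaluating at an $x$ that is neither a branch value nor the image of a point of $\Delta_i$ gives \eqref{eq:theta}.
\end{proof}

\subsection{Evaluation of $U$ by a linear system of order independent of $b$}
Let $d$ be arbitrary again. We call the arrival process \emph{non-degenerate} if, for some phase $i$ and some $t_0\ge1$, the polynomial $(D(x)^{t_0})_{ii}$ has at least two nonzero coefficients. This holds, for instance, if $(D_0)_{ii}(D_1)_{ii}>0$ for some $i$. In this subsection \emph{all constants depend only on $D_0,\dots,D_d$}.

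\begin{lemma}\label{lem:local}
If the arrival process is non-degenerate, then $h(t,n)\le K/\sqrt{n+1}$ for all $t,n\ge0$.
\end{lemma}
\begin{proof}
Start in phase $i$ and cut $t$ slots into blocks of length $t_0$ and a remainder. Given the phases at their endpoints, these pieces have independent numbers of arrivals. Let $\nu$ be the number of blocks that begin and end in phase $i$. Their counts have a common non-constant law. By the classical concentration bound for sums of independent, identically distributed variables, every conditional atom of the total count is at most $K/\sqrt{\nu+1}$.

In the finite chain $D(1)^{t_0}$, the state $i$ is recurrent and has a loop. So $\nu$ has a mean that grows linearly in $t$ and a variance $O(t)$. Chebyshev's inequality gives $\Pr(\nu\le ct)\le K/(t+1)$ for some $c>0$. Hence each coefficient of $(D(x)^t)_{ii}$ is at most $K/\sqrt{t+1}$.

Let $D^\circ(x)$ be $D(x)$ with row and column $i$ deleted. By Cramer's rule,
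\[
\frac1{\det(I-wD(x))}=\frac1{\det(I-wD^\circ(x))}\sum_{t\ge0}w^t(D(x)^t)_{ii}.
\]
The first factor on the right has nonnegative coefficients. At $x=1$ they decay geometrically in the power of $w$, because $D^\circ(1)$ has spectral radius below one. Therefore $h(t,n)\le K/\sqrt{t+1}$. The claim follows, since $h(t,n)=0$ for $n>dt$.
\end{proof}

Put $M=e^{-L_0}$. We approximate $U$ by the polynomial $U_N=I+\sum_{n=1}^NU_N[n]x^n$ that solves
\begin{equation}\label{eq:section}
\sum_{n=1}^NU_N[n]\,M[k-n]=-M[k],\qquad1\le k\le N .
\end{equation}
This is a block Toeplitz system of order $mN$.

\begin{theorem}\label{thm:trunc}
Let the arrival process be non-degenerate, with $g\ge1$, and put $\delta=\max_jd_j-1$. There are constants $K$ and $N_0$, depending only on $D_0,\dots,D_d$, such that the following holds for every $b$ and every $s_b$ with $\rho<1$.
\begin{enumerate}
\item[(i)] The norms of $\Lambda^{\pm1}$, $U^{\pm1}$ and $V^{\pm1}$ are at most $K$, and $\|U-I\|\le K/\sqrt b$.
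\item[(ii)] For $N\ge N_0$ the system \eqref{eq:section} has a unique solution, and
\[
\|U_N-U\|\le\Big(\frac K{N\sqrt b}\Big)^{N/\delta}.
\]
\end{enumerate}
\end{theorem}
\begin{proof}
(i) The bound in Lemma \ref{lem:local} does not involve $t$. So the service times drop out of \eqref{eq:ell}, and
\[
\ell_j(n)\le K\sum_{k\ge1,\ n+kb\ge0}\frac1{k\sqrt{n+kb+1}} .
\]
In the $l$th term of this sum, both $k$ and $n+kb+1$ are at least $l$. Hence $\ell_j(n)\le K$ for all $n$. For $-\delta\le n<0$ we also have $kb\le(\delta+1)(n+kb+1)$ in each term. Therefore
\begin{equation}\label{eq:L0}
\|L_0\|\le K/\sqrt b .
\end{equation}

It follows that $\Lambda^{\pm1}$ is uniformly bounded, and so is $L_-(x)$ on $|x|=2$. By \eqref{eq:Gamma},
\[
U=\Lambda(I-G)e^{L_-}e^{L_0}\qquad\text{on }|x|=2 .
\]
As $\|G\|\le1$, the matrix $U(x)$ is uniformly bounded on this circle, and hence on $|x|\le2$. The formula for $\det U$ and Cramer's rule give the same for $U^{-1}$. Then $V=UM$ and $V^{-1}$ are uniformly bounded on $|x|=1/2$. Cauchy's estimates yield
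\begin{equation}\label{eq:decay}
\|U^{\pm1}[n]\|+\|V^{\pm1}[-n]\|\le K2^{-n},\qquad n\ge0 .
\end{equation}
This bounds the norms. Since $[UM]_{>0}=0$, we have $U-I=[U(I-M)]_{>0}$, and \eqref{eq:L0} completes the proof of (i).

(ii) Put $X^\#=\diag(\overline{\bpi})^{-1}X^{\mathsf T}\diag(\overline{\bpi})$. The time-reversed arrival process $D(x)^\#$ is non-degenerate, and it has the same $\lambda$, $h$, $d_j$ and $\ell_j$. Its matrices $B_j$ and $M$ are $B_j^\#$ and $M^\#$. Apply Theorem \ref{thm:spitzer} and part (i) to it, and then apply $\#$. We obtain $\widehat U\in\cW_+$ and $\widehat V\in\cW_-$ that satisfy \eqref{eq:decay} and $M\widehat U=\widehat V$.

Let $X$ be a polynomial with powers in $\{1,\dots,N\}$. Write $XM=f_-+f+f_+$, where the three parts have powers $\le0$, in $\{1,\dots,N\}$, and $>N$. The series $XMV^{-1}=XU^{-1}$ has only positive powers. The series $XM\widehat U=X\widehat V$ has no powers above $N$. Hence
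\[
f_-V^{-1}=-[(f+f_+)V^{-1}]_{\le0},\qquad f_+\widehat U=-[(f+f_-)\widehat U]_{>N}.
\]
By \eqref{eq:decay},
\[
\|f_-\|\le K\|f\|+K2^{-N}\|f_+\|,\qquad \|f_+\|\le K\|f\|+K2^{-N}\|f_-\| .
\]
For $N\ge N_0$ these inequalities give $\|f_-\|+\|f_+\|\le K\|f\|$, and so $\|X\|\le K\|f\|$. Thus \eqref{eq:section} is nonsingular. Now take $X=U_N-[U]_{\le N}$. Then $f$ is the part of $[U]_{>N}M$ with powers in $\{1,\dots,N\}$. It follows that $\|U_N-U\|\le K\|[U]_{>N}\|$.

The Laurent polynomial $L_0$ has no powers above $\delta$. On a circle $|x|=\varrho\ge2$, the matrix $U=Ve^{L_0}$ therefore has norm at most $K\exp(K\varrho^\delta/\sqrt b)$. Cauchy's estimates give
\[
\|[U]_{>N}\|\le K\varrho^{-N}\exp(K\varrho^\delta/\sqrt b).
\]
The choice $\varrho=2(N\sqrt b)^{1/\delta}$ proves (ii).
\end{proof}

\subsection{Step-wise procedure}
\begin{enumerate}
\item Find $h$ and $B_j$ from \eqref{eq:h}. Form $\ell_j$, $L_\pm$ and $L_0$ from \eqref{eq:ell} and \eqref{eq:L}.
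\item If $g=0$, take $U=I$. Otherwise use \eqref{eq:theta} or \eqref{eq:section}, under their respective assumptions. Put $V=Ue^{-L_0}$.
\item Form $P$ from \eqref{eq:Phi} and \eqref{eq:P}, solve $\bom=\bom P$, and normalize.
\item Read off the probabilities from \eqref{eq:main}, \eqref{eq:depjoint}, \eqref{eq:idle} and \eqref{eq:busy}.
\end{enumerate}
Theorem \ref{thm:trunc} bounds the error of Step 2 only. As in the scalar case, the series of Step 1 may converge slowly near $\rho=1$. Corollary \ref{cor} below carries the error of Step 2 through to the departure distribution for one class of models.

\section{Some special cases}\label{sec6}
\subsection{Two-phase and phase-type renewal arrivals}
By \eqref{eq:g}, we have $g=0$ if $m=1$. We also have $g=0$ if $d=1$ and either $m=2$ or $D_1$ has rank one. The last case is that of phase-type renewal arrivals. In all these cases
\begin{equation}\label{eq:g0}
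H(x)=e^{-L_+(0)}e^{L_+(x)},\qquad\Gamma(x)=e^{L_-(x)}e^{L_+(0)} .
\end{equation}
For $m=1$ the first formula is Spitzer's identity $H(x)=\exp\sum_kk^{-1}E[x^{W_k};W_k>0]$. For a two-phase D-MAP, such as a switched Bernoulli process, $L_+$ and $L_-$ are the sums of
\[
\big(\ell_0(n)I-\ell_1(n)\adj D(x)\big)x^n
\]
over $n\ge0$ and over $n<0$, respectively. The matrices $D_0$ and $D_1$ need not commute.

\subsection{The D-$MAP/G^{(a,b)}/1$ queue}
Let $d=1$ and $A_r=A$ for all $r$. Then $\kappa=1$, and we take $\mathcal C=\{b\}$. Lemma \ref{lem:cycle} and the definition of $H$ give $Y_b=H-I$. So Theorem \ref{thm:dep} becomes
\begin{equation}\label{eq:indep}
\bPhi^+(x)=\frac{\bom H(x)A(x)}{\bom H(1)\be},\qquad\bom=\bom P,\qquad P=\sum_{n=0}^b(HA)[n]\,\overline D^{\,(a-n)^+}.
\end{equation}
The matrix $P$ has order $m$ for all $a$ and $b$. It is the transition matrix of the phase at successive starts of service that leave the queue empty.

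\begin{corollary}\label{cor}
In this model, let $g\ge1$ and let all entries of $D_0$ and $D_1$ be positive. Let $\widetilde U\in\cW_+$ satisfy $\widetilde U(0)=I$, and put $\epsilon=\|\widetilde U-U\|$. Form $\widetilde H$, $\widetilde P$ and $\widetilde{\bPhi}$ from \eqref{eq:H} and \eqref{eq:indep}, with $\widetilde U$ in place of $U$ and with $\widetilde{\bom}=\overline{\bpi}(I-\widetilde P+\be\overline{\bpi})^{-1}$. There are $K$ and $\epsilon_0>0$, depending only on $D_0$ and $D_1$, such that
\[
\|\widetilde{\bPhi}-\bPhi^+\|\le K\epsilon\qquad\text{whenever }\epsilon\le\epsilon_0 .
\]
In particular, as $b\to\infty$, the choice $\widetilde U=I$ has total variation error $O(b^{-1/2})$, uniformly in $a$, the service time distribution and $\rho<1$.
\end{corollary}
\begin{proof}
We have $\widetilde H=(I+Z)H$ with $Z=\Lambda^{-1}(\widetilde U-U)U^{-1}\Lambda$, and $\|Z\|\le K\epsilon$ by Theorem \ref{thm:trunc}(i). From $[\widetilde H]_{\le0}=I$ and $H(I-F)=I-G$ we get $[\widetilde HF]_{\le0}=G-[Z(I-G)]_{\le0}$. As $\overline D$ is stochastic, $\|\widetilde P-P\|\le2\|Z\|$.

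Let $c>0$ be the smallest entry of $D_0$ and $D_1$. Decomposing according to the last slot before the start of service gives $P=XD_0+X'D_1$ with $X,X'\ge0$. Since $(X+X')\be\ge P\be=\be$, every entry of $P$ is at least $c$. The inverse of $I-P+\be\overline{\bpi}$ is bounded on the compact set of such stochastic matrices. So, for small $\epsilon$, the stationary vector $\bom=\overline{\bpi}(I-P+\be\overline{\bpi})^{-1}$ satisfies $\|\widetilde{\bom}-\bom\|\le K\epsilon$. Its entries are at least $c$, and hence
\[
\|\widetilde{\bom}\widetilde H-\bom H\|\le K\epsilon\|H\|\le Kc^{-1}\epsilon\;\bom H(1)\be .
\]
The claim follows on normalizing and multiplying by $A$, which has norm one.
\end{proof}

\subsection{The continuous-time queue}
Consider the $BMAP/G_n^{(a,b)}/1$ queue of \cite{pradhan}, with an irreducible phase process, bounded groups, finite mean service times and $\rho<1$. Let $\mathcal D(x)$ be the generating function of its rate matrices, and let $\vartheta$ exceed all its total transition rates. Put $D(x)=I+\mathcal D(x)/\vartheta$. Let $s_r$ be the law of the number of points of a Poisson process of rate $\vartheta$ during a service of size $r$. This uniformization leaves $A_r(x)$, $E(n,y)$ and $\rho$ unchanged. Now $s_r(0)>0$, but Sections \ref{sec3} and \ref{sec5} never use $s_r(0)=0$. Hence Theorems \ref{thm:spitzer}, \ref{thm:dep}, \ref{thm:theta} and \ref{thm:trunc} apply to the departure epochs of that queue, under their respective assumptions.

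\section{Performance measures}\label{sec7}
The usual measures follow from Theorem \ref{thm:arb}.
\begin{itemize}
\item The server holds $r$ customers with probability $\Omega^{-1}S_r\bsig_r(1)\be$.
\item The server is idle with probability $1-\Omega^{-1}\sum_rS_r\bsig_r(1)\be$.
\item The mean queue content is $L_q=\sum_{n<a}n\,\bp(n,0)\be+\sum_{n,r}n\,\bpi(n,r)\be$, and the mean waiting time is $L_q/\lambda$. Both may be infinite under our assumptions.
\end{itemize}

\section{Examples}\label{sec8}
The examples below are exact. We report no floating-point experiments.

\begin{example}[A check by hand]
Let $D(x)=\left(\begin{smallmatrix}0&1\\x&0\end{smallmatrix}\right)$ and $b=1$. Let $s_1(1)=1-p$ and $s_1(3)=p$, with $0<p<1/2$, and put $\beta=p/(1-p)$. Here $h(t,n)$ is $1$ for $t=2n$ and $0$ otherwise, $B_1=D(x)$ and $D(x)^2=xI$. So $\ell_j(n)$ is the coefficient of $w^{2n+j}$ in $-\log(1-pw-(1-p)/w)$. It follows that $L_+(x)$ differs from $-\log(I-\beta D(x))$ by a constant multiple of $I$. Formula \eqref{eq:g0} gives
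\[
H(x)=(I-\beta D_0)(I-\beta D(x))^{-1}
=\frac1{1-\beta^2x}\begin{pmatrix}1-\beta^2x&0\\ \beta x&1\end{pmatrix}.
\]
To check this, note that $2W_k+J_k-1$ is a simple random walk, stopped when it first steps into $(-\infty,1]$. From $0$ it is stopped at once. From $1$ it visits $1+n$ on average $\beta^n$ times. These facts give the same two rows.
\end{example}

\begin{example}[Group screening]
Samples arrive according to a two-phase D-MAP, and each is infected with probability $p$, independently of the others. A clean pool has the service time distribution $s'$, and an infected pool has $s''$. Then
\[
s_r=(1-p)^rs'+(1-(1-p)^r)s'' .
\]
The service depends on the batch size, but $\kappa\le2$ and $g=0$. For all $a$ and $b$ with $\rho<1$, the solution consists of \eqref{eq:g0} and at most four linear unknowns. The method of \cite{gupta} needs $2b$ roots in the unit disk and $2b$ unknowns. We may also take $s''(t)=t^{-3}/\zeta(3)$, whose generating function is not rational.
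\end{example}

\begin{example}[The factor $U$ cannot be omitted]
Take Example 2 of \cite{gupta}, where $m=3$, $b=7$, the service is negative binomial, $D_0$ is positive and
\[
D_1=\begin{pmatrix}0.15&0.20&0.10\\0.15&0.20&0.05\\0.05&0.45&0.10\end{pmatrix}.
\]
Here $g=1$ and $L_0(x)=\ell_2(-1)\,x^{-1}\adj D(x)$. We have $\ell_2(-1)>0$, because the service time is unbounded and $h(t,n)>0$ for $0\le n\le t$. Since $\tr\adj D_1=0.0075$, Theorem \ref{thm:spitzer} gives $\det U(x)=\exp(0.0075\,\ell_2(-1)\,x)$. Thus $U\ne I$, and \eqref{eq:g0} does not extend to all three-phase inputs.
\end{example}

\section{Conclusion}\label{sec9}
In this paper we have obtained the stationary joint distribution of queue content, server content and phase for the batch-size-dependent bulk service queue with Markovian arrivals in bounded groups. The solution holds for all service times with finite means and all loads below one, and it uses no roots of the characteristic equation. It consists of explicit series, a linear system of order $m\kappa$, and one factor $U$. For single arrivals, $U$ is the identity for two-phase and phase-type renewal input, and it is given by theta functions under condition (S). For every non-degenerate input it can be approximated uniformly in the parameters of the server. Unbounded groups are not covered, because the matrices $B_j$ need not then be polynomials.

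\begin{thebibliography}{99}
\bibitem{asmussen} S. Asmussen, \emph{Applied Probability and Queues}, 2nd ed., Springer, 2003.
\bibitem{baxter} G. Baxter, A norm inequality for a ``finite-section'' Wiener--Hopf equation, \emph{Illinois J. Math.} 7 (1963), 97--103.
\bibitem{beauville} A. Beauville, Determinantal hypersurfaces, \emph{Michigan Math. J.} 48 (2000), 39--64.
\bibitem{bnr} A. Beauville, M. S. Narasimhan and S. Ramanan, Spectral curves and the generalised theta divisor, \emph{J. Reine Angew. Math.} 398 (1989), 169--179.
\bibitem{blm} D. A. Bini, G. Latouche and B. Meini, \emph{Numerical Methods for Structured Markov Chains}, Oxford University Press, 2005.
\bibitem{camara} M. C. C\^amara, A. F. dos Santos and P. F. dos Santos, Lax equations, factorization and Riemann--Hilbert problems, \emph{Port. Math.} 64 (2007), no.~4.
\bibitem{claeys} D. Claeys, B. Steyaert, J. Walraevens, K. Laevens and H. Bruneel, Analysis of a versatile batch-service queueing model with correlation in the arrival process, \emph{Perform. Eval.} 70 (2013), 300--316.
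\bibitem{fk} H. M. Farkas and I. Kra, \emph{Riemann Surfaces}, 2nd ed., Springer, 1992.
\bibitem{ght96} H. R. Gail, S. L. Hantler and B. A. Taylor, Spectral analysis of $M/G/1$ and $G/M/1$ type Markov chains, \emph{Adv. Appl. Probab.} 28 (1996), 114--165.
\bibitem{ght97} H. R. Gail, S. L. Hantler and B. A. Taylor, Non-skip-free $M/G/1$ and $G/M/1$ type Markov chains, \emph{Adv. Appl. Probab.} 29 (1997), 733--758.
\bibitem{gupta} U. C. Gupta, N. Kumar, S. Pradhan and F. P. Barbhuiya, Analysis of an infinite-buffer batch-size-dependent service queue with discrete-time Markovian arrival process: D-$MAP/G_n^{(a,b)}/1$, arXiv:2005.13942 (2020). Journal version, with M. L. Chaudhry: \emph{RAIRO Oper. Res.} 55 (2021), 1231--1256. Numbering refers to the arXiv version.
\bibitem{jvl} A. J. E. M. Janssen and J. S. H. van Leeuwaarden, Analytic computation schemes for the discrete-time bulk service queue, \emph{Queueing Syst.} 50 (2005), 141--163.
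\bibitem{kp} P. Klusik and Z. Palmowski, A note on Wiener--Hopf factorization for Markov additive processes, \emph{J. Theoret. Probab.} 27 (2014); arXiv:0906.1223.
\bibitem{krichever} I. M. Krichever, Integration of nonlinear equations by the methods of algebraic geometry, \emph{Funct. Anal. Appl.} 11 (1977), 12--26.
\bibitem{moiseev} N. G. Moiseev, Factorization of matrix functions of special form, \emph{Soviet Math. Dokl.} 39 (1989), 264--267.
\bibitem{neuts} M. F. Neuts, \emph{Structured Stochastic Matrices of $M/G/1$ Type and Their Applications}, Marcel Dekker, 1989.
\bibitem{obl19} A. Oblakova, A. Al Hanbali, R. J. Boucherie, J. C. W. van Ommeren and W. H. M. Zijm, An exact root-free method for the expected queue length for a class of discrete-time queueing systems, \emph{Queueing Syst.} 92 (2019), 257--292.
\bibitem{obl21} A. Oblakova, A. Al Hanbali, R. J. Boucherie, J. C. W. van Ommeren and W. H. M. Zijm, Roots, symmetry, and contour integrals in queuing-type systems, \emph{SIAM J. Appl. Math.} 81 (2021).
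\bibitem{pradhan} S. Pradhan and U. C. Gupta, Stationary queue and server content distribution of a batch-size-dependent service queue with batch Markovian arrival process: $BMAP/G_n^{(a,b)}/1$, arXiv:2001.03308 (2020).
\bibitem{rs} A. G. Reyman and M. A. Semenov-Tian-Shansky, Reduction of Hamiltonian systems, affine Lie algebras and Lax equations II, \emph{Invent. Math.} 63 (1981), 423--432.
\bibitem{shanin} A. V. Shanin and E. M. Doubravsky, Criteria for commutative factorization of a class of algebraic matrices, arXiv:1211.4424 (2012).
\bibitem{spitzer} F. Spitzer, A combinatorial lemma and its application to probability theory, \emph{Trans. Amer. Math. Soc.} 82 (1956), 323--339.
\bibitem{verma} A. Verma and S. Pradhan, Queue occupancy and server size distribution of a queue length dependent vacation queue with an optional service, arXiv:2602.22295 (2026).
\end{thebibliography}
\end{document}
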